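# QUADRATIC AND CONVEX MINIMAX CLASSIFICATION OF LOG-CONCAVE CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract*  If nothing is known about two classes except their mean vectors and covariance matrices, Kitahara et al. [16] show that quadratic and convex classifiers are no better than linear ones in the worst case. We show that they can be much better when the distributions are log-concave, and we determine the gain in every dimension. First we prove that the Bhattacharyya distance between two log-concave densities is at least 1/8 of that between centered Gaussians with the same covariance matrices. For ordered covariance matrices we obtain the constant 1/4, which is best possible. This gives the exponent of the worst-case Bayes error up to universal constants. Next we prove that the minimax error exponent over all classifiers is, up to universal constants, the root of an explicit scalar equation, and that a convex quadratic classifier attains it.

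**Keywords**: Minimax classification, Bayes error, log-concavity, optimal transport

## 1. Introduction

Many classification methods use only the mean vector and the covariance matrix of each class. Linear and quadratic discriminant analysis are the standard examples. Their error bounds assume Gaussian distributions, so it is natural to ask what the two moments guarantee without this assumption.

Lanckriet et al. [19] compute the linear classifier with the smallest worst-case error over all distributions having the given moments. Cooke [8] shows for diagonal covariance matrices that quadratic classifiers cannot improve on it. Kitahara et al. [16] prove this for all positive definite covariance matrices, and also for convex decision regions. Frigyik and Gupta [12] let the classifier know the distributions, and find that the worst-case Bayes error can still be far above the Gaussian one. The difficult distributions in these works put atoms at a common point. Hence these results do not explain when a difference between covariance matrices is useful.

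In this paper, we answer that question for log-concave distributions. This family contains the Gaussian, Laplace and exponential distributions and the uniform distributions on convex bodies, and it requires neither symmetry nor independence. For all moments and all dimensions, we determine the exponents of the worst-case Bayes error (Theorem 5.1) and of the minimax error (Theorem 5.2) up to universal constants. The first result rests on the inequality

$$\Big(\int\sqrt{f_1f_2}\Big)^2\le\prod_{\lambda_k>1}\frac{2\lambda_k^{1/4}}{1+\lambda_k^{1/2}},$$

where $f_1,f_2$ are any log-concave densities, $\Sigma_1,\Sigma_2$ are their covariance matrices, and $\lambda_k$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The power 2 on the left cannot be decreased.

The closest earlier results concern concentration of measure. Boedihardjo and Xie [3] study the separation of log-concave measures using a variance bound for quadratic forms which contains a logarithm of the dimension. Chen and Klartag [7] prove the sharp thin-shell inequality, and Letwin [20] extends it to all quadratic forms. Two inequalities from the preprint [20] are our main external input. Brazitikos and Milman [5] obtain lower deviation bounds from such variance bounds. Proofs of the Kannan–Lovász–Simonovits (KLS) conjecture have also appeared, see for example [1].

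To compare, take equal means and $\Sigma_2=(1+d)\Sigma_1$ in dimension $n$, with $n^{-1/2}\le d\le1$. The KLS inequality applied to the norm gives an error exponent of order $d\sqrt n$. We find that the minimax exponent has order $\min\{nd^2,\sqrt{nd}\}$, and that the worst-case Bayes exponent has order $nd^2$, as for Gaussians. In particular, our bound on the Bayes error cannot be obtained from any test built from the moments alone.

Section 2 defines the minimax problems and treats linear classifiers. Section 3 defines the worst-case Bayes error and proves the entropy inequality on which the paper is based. Section 4 contains tail bounds. The main theorems are stated and proved in Section 5, and Section 6 gives concluding remarks.

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|A\|_q=(\mathbf{tr}\,A^q)^{1/q}$ for $A\in S^n_+$. The Gaussian distribution is $N(\mu,\Sigma)$, and $D(Q\|P)=\int\log(dQ/dP)\,dQ$ is the relative entropy.

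## 2. The Log-Concave Minimax Classification Problem

Fix $\mu_i\in\Re^n$ and $\Sigma_i\in S^n_{++}$ for $i=1,2$. The means may coincide. Let $\mathcal L_i$ be the set of distributions with a log-concave density, mean vector $\mu_i$ and covariance matrix $\Sigma_i$. A Borel set $S$ assigns its points to Class 1 and all other points to Class 2. Its worst-case misclassification probability is

$$\alpha_S=\max\Big\{\sup_{P\in\mathcal L_1}P(\Re^n\setminus S),\ \sup_{P\in\mathcal L_2}P(S)\Big\}.$$

DEFINITION 2.1 *We denote the infimum of $\alpha_S$ over half spaces by $\alpha_1$, over sets $\{q<0\}$ with $q$ quadratic by $\alpha_2$, over open convex sets by $\alpha_3$, and over all Borel sets by $\alpha_4$.*

Clearly $\alpha_4\le\alpha_j\le\alpha_1$ for $j=2,3$. Put

$$w=(\Sigma_1+\Sigma_2)^{-1}(\mu_2-\mu_1),\qquad \Delta=\sqrt{w^T(\Sigma_1+\Sigma_2)w},\qquad m=\mu_1+\Sigma_1w=\mu_2-\Sigma_2w.$$

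Then

$$m=\mu_i+\Sigma_i^{1/2}v_i\quad\text{with}\quad\|v_i\|\le\Delta\quad(i=1,2).\tag{1}$$

The performance of linear classifiers is governed by $\Delta$ alone.

LEMMA 2.1 *We have $\frac14e^{-\sqrt2\Delta}\le\alpha_1\le e^{1-\Delta/2}$.*

This lower bound, like the later ones, comes from the following construction.

LEMMA 2.2 *For every $i$ and $v\in\Re^n$, some $P\in\mathcal L_i$ satisfies, as measures,*

$$P\ge\tfrac12e^{-\sqrt2\|v\|}N(\mu_i+\Sigma_i^{1/2}v,\Sigma_i).$$

PROOF. We may assume that $\mu_i=0$, $\Sigma_i=I$ and $v=(\|v\|,0,\dots,0)^T$. Let $P$ have independent coordinates, the first with the Laplace density $e^{-\sqrt2|s|}/\sqrt2$ and the others standard Gaussian. The claim follows from

$$\sqrt2|s|\le\sqrt2\|v\|+1+(s-\|v\|)^2/2$$

and $\sqrt\pi/e>1/2$. □

PROOF OF LEMMA 2.1. For any half space, $m$ lies in the closure of the error region of some class $i$. This region has probability at least $1/2$ under $N(m,\Sigma_i)$. Hence (1) and Lemma 2.2 give the lower bound.

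For the upper bound we may assume $\Delta>2$. Under either class, the function

$$l(x)=w^T\big(x-(\mu_1+\mu_2)/2\big)\tag{2}$$

has standard deviation at most $\Delta$. Its mean is $-\Delta^2/2$ under Class 1 and $\Delta^2/2$ under Class 2. A real log-concave variable deviates from its mean by more than $t$ standard deviations with probability at most $e^{1-t}$ [21, Section 5]. Take $t=\Delta/2$. □

## 3. The Worst-Case Bayes Error Problem

Now suppose that the classifier may be chosen after the distributions are known. We identify a distribution with its density.

DEFINITION 3.1 *The worst-case Bayes error is*

$$\beta=\sup_{f_1\in\mathcal L_1,\ f_2\in\mathcal L_2}\ \frac12\int\min\{f_1,f_2\}.$$

We have $\beta\le\alpha_4$. Let $\rho(f_1,f_2)=\int\sqrt{f_1f_2}$, so that $-\log\rho$ is the Bhattacharyya distance. It is classical [14] that

$$\rho^2/2\le\int\min\{f_1,f_2\}\le\rho.\tag{3}$$

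Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The Bhattacharyya distance between $N(m,\Sigma_1)$ and $N(m,\Sigma_2)$ is

$$G=\frac12\sum_k\log\frac{1+\lambda_k}{2\sqrt{\lambda_k}}=\frac14\sum_k\log\Big(1+\frac{(\lambda_k-1)^2}{4\lambda_k}\Big).\tag{4}$$

We call a distribution *regular* on an open ellipsoid $K$ if its density is $e^{-V}1_K$, where $V$ is smooth on $\Re^n$ and has a positive definite Hessian. Invertible affine maps preserve regularity. Every log-concave density is a limit of regular ones, in $L^1$ and in the first two moments. To see this, convolve it with a narrow Gaussian, multiply by $e^{-\varepsilon\|x\|^2}$, restrict to a large ball, and normalize. The same ball can be used for two densities.

The next lemma is the core of the paper. Put $\ell(u)=u-1-\log u$.

LEMMA 3.1 *Let $P$ and $Q$ be regular on the same ellipsoid, with covariance matrices $\Sigma_P$ and $\Sigma_Q$. Put $\gamma=\sum_k\sqrt{(\Sigma_P)_{kk}(\Sigma_Q)_{kk}}$. Then*

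$$D(Q\|P)\ge\tfrac12\log\det(I+2\Sigma_P)-\gamma.\tag{5}$$

*Moreover, if $u_1,\dots,u_n$ are the square roots of the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$, then*

$$D(Q\|P)\ge\frac12\max\Big\{\sum_{u_k<1}\ell(u_k),\ \sum_{u_k>1}\ell(u_k)\Big\}.\tag{6}$$

The bound by the second sum in (6) fails without log-concavity of $Q$, because a small mass placed far away can inflate the covariance matrix at little cost in entropy. Our proof applies the following known result to both distributions.

LEMMA 3.2 *(Fathi [11], Letwin [20]) Let $X$ have a regular distribution on $K$ with mean vector $\mu$ and covariance matrix $\Sigma$. There is a bounded measurable map $H:K\to S^n_{++}$ such that, for every smooth vector field $g$ on the closure of $K$ and every $B\in S^n$,*

$$\mathrm E[(X-\mu)^Tg(X)]=\mathrm E\,\mathbf{tr}(H(X)\nabla g(X)),\tag{7}$$

$$\mathrm E\,\mathbf{tr}(BH(X)BH(X))\le2\,\mathbf{tr}(B\Sigma B\Sigma).\tag{8}$$

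*In addition,*

$$\mathrm{Var}\big((X-\mu)^TB(X-\mu)\big)\le8\,\mathbf{tr}(B\Sigma B\Sigma).\tag{9}$$

The map $H$ is called a Stein kernel. It is built from the moment map studied by Klartag [17]. For $\Sigma=I$, identity (7) is due to [11], see also [7, equation (23)], while (8) and (9) are Theorems 2.5 and 1.2 of [20]. The general case follows by a linear change of variables, which replaces $H$ by $\Sigma^{1/2}H\Sigma^{1/2}$. Linear fields in (7) give $\mathrm EH=\Sigma$.

PROOF OF LEMMA 3.1. We first show that the kernel of Lemma 3.2 satisfies

$$\mathrm E\log\det(I+tH)\ge\tfrac12\log\det(I+2t\Sigma)\qquad(t\ge0).\tag{10}$$

For $M\in S^n_{++}$ and $R\in S^n$ we have $M^{-1}\succeq2R-RMR$. Take $M=I+tH$ and $R=(I+2t\Sigma)^{-1}$. By (8),

$$\begin{aligned}\mathrm E\,\mathbf{tr}\big(H(I+tH)^{-1}\big)&\ge2\,\mathbf{tr}(R\Sigma)-\mathbf{tr}(R^2\Sigma)-t\,\mathrm E\,\mathbf{tr}(RHRH)\\&\ge2\,\mathbf{tr}(R\Sigma)-\mathbf{tr}\big(R^2\Sigma(I+2t\Sigma)\big)=\mathbf{tr}(R\Sigma).\end{aligned}$$

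Integration in $t$ gives (10).

Next let $T$ be the Brenier map which transports $P$ to $Q$. The ellipsoid is smooth and uniformly convex, and both densities are smooth and positive on its closure. Hence $T$ is a smooth diffeomorphism of the closed ellipsoid and $\nabla T\in S^n_{++}$ [6, 22]. Let $X\sim P$, $Y=T(X)$ and $J=\nabla T(X)$, and let $e^{-V}$ be the density of $P$ on $K$. Following Cordero-Erausquin [9], we use the change of variables formula, the convexity of $V$ and integration by parts:

$$\begin{aligned}D(Q\|P)&=\mathrm E[V(Y)-V(X)-\log\det J]\\&\ge\mathrm E[\nabla V(X)^T(Y-X)-\log\det J]\\&\ge\mathrm E[\mathbf{tr}\,J-n-\log\det J]=\mathrm E\,\mathbf{tr}\,\ell(J).\end{aligned}\tag{11}$$

The boundary term has the right sign because $T(x)-x$ has a nonpositive outward normal component on the boundary of $K$.

Apply (7) to $P$ with $g=T$, and to $Q$ with $g=T^{-1}$. This gives

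$$\mathrm E\,\mathbf{tr}(H_P(X)J)=\mathrm E\,\mathbf{tr}(H_Q(Y)J^{-1})=\sum_k\mathrm{Cov}(X_k,Y_k)\le\gamma.\tag{12}$$

The eigenvalues of $(I+H_P)J$ are positive, so its trace minus $n$ is at least the logarithm of its determinant. That is,

$$\mathbf{tr}\,\ell(J)+\mathbf{tr}(H_PJ)\ge\log\det(I+H_P).$$

Together with (10)–(12), this proves (5).

To use the kernel of $Q$, define $\chi(h)=\min_{u>0}\{\ell(u)+h/u\}$ for $h\ge0$. The minimizer $u(h)\ge1$ solves $u^2-u=h$. Thus $\chi(0)=0$ and

$$\chi'(h)=\frac1{u(h)}=\frac2{1+\sqrt{1+4h}}=\int_0^4\frac{\omega(t)\,dt}{1+th},\qquad\omega(t)=\frac1{2\pi}\sqrt{\frac{4-t}t}.$$

The last equality is the standard integral form of the generating function of the Catalan numbers. Hence $\chi(h)=\int_0^4t^{-1}\log(1+th)\,\omega(t)\,dt$, and (10) yields

$$\mathrm E\,\mathbf{tr}\,\chi(H_Q)\ge\tfrac12\mathbf{tr}\,\chi(2\Sigma_Q).$$

The function $J\mapsto\mathbf{tr}\,\ell(J)+\mathbf{tr}(H_QJ^{-1})$ is convex on $S^n_{++}$. Its gradient $I-J^{-1}-J^{-1}H_QJ^{-1}$ vanishes at $J=u(H_Q)$, so its minimum is $\mathbf{tr}\,\chi(H_Q)$. From (11) and (12) we obtain

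$$D(Q\|P)\ge\tfrac12\mathbf{tr}\,\chi(2\Sigma_Q)-\gamma.\tag{13}$$

Finally, $D(Q\|P)$ and the $u_k$ are invariant under invertible linear maps, so we may apply (5) and (13) in any coordinates. Let $h_1,\dots,h_n>0$. In coordinates with $\Sigma_P=\mathrm{diag}(h_k/2)$ and $\Sigma_Q=\mathrm{diag}(h_ku_k^2/2)$, inequality (5) reads

$$2D(Q\|P)\ge\sum_k\big(\log(1+h_k)-h_ku_k\big).$$

Take $h_k=1/u_k-1$ if $u_k<1$, and let $h_k\to0$ otherwise. This gives the first sum in (6). In coordinates with $\Sigma_Q=\mathrm{diag}(h_k/2)$ and $\Sigma_P=\mathrm{diag}(h_k/(2u_k^2))$, inequality (13) reads

$$2D(Q\|P)\ge\sum_k\big(\chi(h_k)-h_k/u_k\big).$$

Take $h_k=u_k^2-u_k$ if $u_k>1$, and let $h_k\to0$ otherwise. This gives the second sum. □

## 4. Tail Bounds for Convex Quadratic Classifiers

In this section, we derive two auxiliary estimates from Lemma 3.1, one for each type of error. The first is a Laplace transform version of lower deviation bounds of the kind proved in [5].

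LEMMA 4.1 *If $X$ is log-concave with covariance matrix $\Sigma\in S^n_{++}$ and arbitrary mean, and $A\in S^n_+$, then*

$$\mathrm Ee^{-X^TAX}\le\det(I+8\Sigma A)^{-1/8}.$$

PROOF. By approximation, assume that the distribution $P$ of $X$ is regular and $A\in S^n_{++}$. Let $y_k$ be the eigenvalues of $\Sigma A$, and define $h_k>0$ by $h_k(1+h_k)=4y_k$. Choose coordinates with $\Sigma=\mathrm{diag}(h_k/2)$ and $A=\mathrm{diag}((1+h_k)/2)$.

Let $Q$ be proportional to $e^{-x^TAx}P$, and let $s_k^2=(\Sigma_Q)_{kk}$. By (5),

$$\begin{aligned}-\log\mathrm Ee^{-X^TAX}&=\mathrm E_Q[x^TAx]+D(Q\|P)\\&\ge\sum_k\Big(\frac{1+h_k}2s_k^2-\sqrt{h_k/2}\,s_k+\frac12\log(1+h_k)\Big)\ge\sum_kF(h_k),\end{aligned}$$

where $F(h)=\frac12\log(1+h)-\frac h{4(1+h)}$. We have $F(0)=0$ and

$$F'(h)=\frac{1+2h}{4(1+h)^2}\ge\frac{1+2h}{4(1+2h+2h^2)}.$$

Hence $F(h_k)\ge\frac18\log(1+2h_k+2h_k^2)=\frac18\log(1+8y_k)$. □

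The second estimate is of Hanson–Wright type [13]. Put $C_0=16004$.

LEMMA 4.2 *Let $r\ge2$ be an integer. Let $X$ be log-concave with mean zero and positive definite covariance matrix $\Sigma$, where $\|\Sigma\|\le1$ and $\mathbf{tr}\,\Sigma^2\le r^3$. Then*

$$\Pr\{\|X\|^2\ge\mathbf{tr}\,\Sigma+C_0r^2\}\le5e^{-r}.$$

We reduce it to the strongly log-concave case below.

LEMMA 4.3 *Let $P$ be regular with $\nabla^2V\succeq tI$, where $t>0$. Let $a$ be its mean vector and $C$ its covariance matrix. For $b=t/16$,*

$$\log\mathrm E_Pe^{b\|x\|^2}\le b\,\mathbf{tr}\,C+2b\|a\|^2+24b^2\,\mathbf{tr}\,C^2.$$

PROOF. The distribution $Q$ proportional to $e^{b\|x\|^2}P$ is regular. Let $a'$ be its mean and $D=D(Q\|P)$. The Brascamp–Lieb inequality [4] gives $\|\Sigma_Q\|\le1/(t-2b)=1/(14b)$. It also bounds the covariance matrix of every exponential tilt of $P$ by $I/t$. Hence, for every $\theta$,

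$$D\ge\theta^T(a'-a)-\log\mathrm E_Pe^{\theta^T(x-a)}\ge\theta^T(a'-a)-\|\theta\|^2/(2t).$$

Therefore $\|a'-a\|^2\le2D/t$, and $b\|a'\|^2\le2b\|a\|^2+D/4$.

Write $C^{-1/2}\Sigma_QC^{-1/2}=U^2$, where $U\in S^n_{++}$ has eigenvalues $u_k$ and orthonormal eigenvectors $e_k$. Put $c_k=e_k^TCe_k$. Then

$$\mathbf{tr}\,\Sigma_Q=\sum_kc_ku_k^2,\qquad\sum_kc_k^2\le\mathbf{tr}\,C^2,\qquad c_ku_k^2\le\|UCU\|=\|\Sigma_Q\|.$$

By (6),

$$\begin{aligned}\log\mathrm E_Pe^{b\|x\|^2}&=b\,\mathbf{tr}\,\Sigma_Q+b\|a'\|^2-D\\&\le b\,\mathbf{tr}\,C+2b\|a\|^2+\sum_{u_k>1}\Big(bc_k(u_k^2-1)-\frac38\ell(u_k)\Big).\end{aligned}$$

If $u_k\ge2$, the summand is at most $\frac1{14}-\frac38\ell(2)<0$. If $1<u_k<2$, then $\ell(u_k)\ge(u_k-1)^2/4$, so the summand is at most

$$3bc_k(u_k-1)-\tfrac3{32}(u_k-1)^2\le24b^2c_k^2.\qquad\square$$

PROOF OF LEMMA 4.2. By approximation and affine renormalization, assume that the distribution $P$ of $X$ is regular. We use the stochastic localization of Eldan [10], in the form described in [18, Sections 2 and 4]. It provides random distributions $P_t$, proportional to $e^{\theta_t^Tx-t\|x\|^2/2}P$, with $P_0=P$ and $\mathrm EP_t=P$. Their mean vectors $a_t$ and covariance matrices $C_t$ satisfy

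$$da_t=C_t\,dW,\qquad dC_t=\sum_k\Theta_k\,dW_k-C_t^2\,dt,\qquad\Theta_k=\mathrm E_{P_t}[y_k\,yy^T],$$

where $y=x-a_t$ and $W$ is a standard Brownian motion. We control $C_t$ through traces of its powers, as in [10, 15].

Fix $t$, and work in an eigenbasis of $C_t$ with eigenvalues $\sigma_i$. Put $z=C_t^{-1/2}y$ and $\xi_{ijk}=\mathrm E_{P_t}[z_iz_jz_k]$. For the matrix $\Xi=(\xi_{ijk})_{j,k}$, inequality (9) gives

$$\mathbf{tr}\,\Xi^2=\mathrm E_{P_t}[z_i\,z^T\Xi z]\le(8\,\mathbf{tr}\,\Xi^2)^{1/2}.$$

Thus $\sum_{j,k}\xi_{ijk}^2\le8$ for each $i$. For an integer $q\ge2$, Itô's formula bounds the drift of $\mathbf{tr}\,C_t^q$ by

$$\frac q2\sum_{i,j,k}\sum_{s=1}^{q-1}\sigma_i^s\sigma_j^{q-s}\sigma_k\xi_{ijk}^2\le\frac{q^2}2\|C_t\|\sum_{i,j,k}(\sigma_i^q+\sigma_j^q)\xi_{ijk}^2\le8q^2\|C_t\|\,\mathbf{tr}\,C_t^q.$$

For $q\ge1$, the Cauchy–Schwarz inequality and (9) bound its quadratic variation rate:

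$$q^2\big\|\mathrm E_{P_t}[(y^TC_t^{q-1}y)\,y]\big\|^2\le8q^2\|C_t\|\,\mathbf{tr}\,C_t^{2q}.\tag{14}$$

Hence, for $q\ge2$, the process $\log\|C_t\|_q$ has drift at most $8q\|C_t\|$ and quadratic variation rate at most $8\|C_t\|$.

Consider the four processes

$$\log\frac{\|C_t\|_r}3,\qquad\log\frac{\|C_t\|_2}{r^{3/2}},\qquad\frac{\|a_t\|^2}{r^2},\qquad\frac{\mathbf{tr}\,C_t-\mathbf{tr}\,\Sigma}{r^2}.$$

They start at nonpositive values, since $\mathbf{tr}\,\Sigma^r\le\mathbf{tr}\,\Sigma^2\le r^3\le3^r$. Let $\tau$ be the first time at which one of them reaches 1. Before $\tau$ we have $\|C_t\|\le9$, $\mathbf{tr}\,C_t^2\le9r^3$ and $\|a_t\|\le r$. The four drifts are then at most $72r$, $144$, $9r$ and $0$. The quadratic variation rates are at most $72$, $72$, $324/r^2$ and $648/r$, the last by (14) with $q=1$.

Put $t_0=1/(1000r)$. Up to time $\min\{\tau,t_0\}$, each drift contributes at most $0.072$, and each quadratic variation is at most $0.324/r$. The exponential inequality for continuous martingales gives

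$$\Pr\{\tau\le t_0\}\le4\exp(-0.9^2r/0.648)\le4e^{-r}.$$

On the event $\tau>t_0$, Lemma 4.3 with $b=1/(16000r)$ gives

$$\log\mathrm E_{P_{t_0}}e^{b\|x\|^2}\le b(\mathbf{tr}\,\Sigma+3r^2)+216b^2r^3\le b(\mathbf{tr}\,\Sigma+4r^2).$$

By Markov's inequality, $P_{t_0}\{\|x\|^2\ge\mathbf{tr}\,\Sigma+C_0r^2\}\le e^{-r}$ on this event. Since $\mathrm EP_{t_0}=P$, the lemma follows. □

## 5. Relations between the Problems

We now present the main results. The first concerns the Bayes error.

THEOREM 5.1 *All $f_1\in\mathcal L_1$ and $f_2\in\mathcal L_2$ satisfy*

$$\rho(f_1,f_2)^2\le\min\Big\{\prod_{\lambda_k>1}\frac{2\lambda_k^{1/4}}{1+\lambda_k^{1/2}},\ \prod_{\lambda_k<1}\frac{2\lambda_k^{1/4}}{1+\lambda_k^{1/2}}\Big\}.\tag{15}$$

*In particular, $-\log\rho\ge G/8$. If $\Sigma_1\preceq\Sigma_2$, then $-\log\rho\ge G/4$, and the constant $1/4$ is best possible in every dimension. The worst-case Bayes error satisfies*

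$$\tfrac18\exp(-\sqrt2\Delta-2G)\le\beta\le\exp\big(1-\max\{\Delta/2,\ G/8\}\big).\tag{16}$$

For the minimax error, put $d_k=\max\{\lambda_k,1/\lambda_k\}-1$ and

$$\phi_k(p)=\log\Big(1+\frac{d_k^2}{1+pd_k}\Big).$$

Let $p^*\ge0$ be the solution of

$$p=\frac{\Delta^2}{1+p}+\sum_{\lambda_k>1}\phi_k(p)+\sum_{\lambda_k<1}\phi_k(p).\tag{17}$$

The right side is continuous, nonnegative and nonincreasing in $p$. So $p^*$ is unique and can be found by bisection. Let $z$ denote affine coordinates in which $\mu_1=0$, $\Sigma_1=I$ and $\Sigma_2=\mathrm{diag}(\lambda_k)$.

THEOREM 5.2 *There is a universal constant $c>0$ such that*

$$\tfrac18e^{-6\max\{p^*,1\}}\le\alpha_4\le\alpha_j\le14e^{-cp^*}\qquad(j=2,3).\tag{18}$$

*For $p^*\ge1$, the upper bound is achieved by the set $\{q<0\}$, where $q$ is the following convex quadratic function. If the first of the three terms in (17) is largest at $p^*$, then $q$ is the linear function (2). If the second is largest, then*

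$$q(z)=\sum_{\lambda_k>1}\frac{d_k}{1+p^*d_k}(z_k^2-1)-\frac{p^*}{21}.\tag{19}$$

*If the third is largest, then $q$ is given by (19) with the classes exchanged.*

Thus quadratic, convex and unrestricted classifiers have error exponents of the same order. By Lemma 2.1, linear classifiers reach this order exactly when $1+p^*$ is comparable to $1+\Delta$. The Gaussian rule weights $z_k^2$ by $d_k/(1+d_k)$ when $\lambda_k>1$. The classifier (19) instead caps each weight at $1/p^*$, which limits the effect of an exponential tail in a single direction.

For $\mu_1=\mu_2$ and $\Sigma_2=(1+d)\Sigma_1$, solving (17) gives the following orders of magnitude.

| Range of $d$ | $1+\log(1/\alpha_1)$ | $1+\log(1/\alpha_j)$, $j=2,3,4$ | $1+\log(1/\beta)$ |
|---|---|---|---|
| $n^{-1/2}\le d\le n^{-1/3}$ | $1$ | $nd^2$ | $nd^2$ |
| $n^{-1/3}\le d\le n$ | $1$ | $\sqrt{nd}$ | $n\log(1+d^2)$ |
| $d\ge n$ | $1$ | $n\log(1+d/n)$ | $n\log(1+d)$ |

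For $d=1$, every pair of log-concave distributions has Bayes error $e^{-\Omega(n)}$, while the minimax error is $e^{-\Theta(\sqrt n)}$. Hence no single pair accounts for the minimax error, even at the level of exponents.

PROOF OF THEOREM 5.1. Both sides of (15) are continuous under the approximation of Section 3. So we may assume that $f_1$ and $f_2$ are regular on the same ellipsoid. Then $g=\sqrt{f_1f_2}/\rho$ is also regular, and

$$-2\log\rho=D(g\|f_1)+D(g\|f_2).\tag{20}$$

Let $\Sigma$ be the covariance matrix of $g$. Let $u_1\ge\dots\ge u_n$ be the square roots of the eigenvalues of $\Sigma_1^{-1}\Sigma$, and let $s_1\le\dots\le s_n$ be those of $\Sigma_2^{-1}\Sigma$. Put $\bar u_k=\max\{u_k,1\}$ and $\bar s_k=\min\{s_k,1\}$. By (20) and (6),

$$-2\log\rho\ge\frac12\sum_k\big(\ell(\bar u_k)+\ell(\bar s_k)\big).$$

For $u,s>0$ we have

$$\frac{\ell(u)+\ell(s)}2=\frac{u+s}2-1-\log\sqrt{us}\ge\log\frac{u+s}{2\sqrt{us}}.$$

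The function $\psi(t)=\log\cosh(\max\{t,0\}/2)$ is convex and nondecreasing. Since $\bar u_k/\bar s_k\ge\max\{u_k/s_k,1\}$, we get

$$-2\log\rho\ge\sum_k\psi\big(\log(u_k/s_k)\big).$$

The three matrices in

$$\Sigma_1^{-1/2}\Sigma_2^{1/2}=(\Sigma_1^{-1/2}\Sigma^{1/2})(\Sigma^{-1/2}\Sigma_2^{1/2})$$

have singular values $\sqrt{\lambda_k}$, $u_k$ and $1/s_k$, each in decreasing order. By Horn's inequality for products of singular values [2], the vector $(\log\sqrt{\lambda_k})$ is majorized by $(\log(u_k/s_k))$. Therefore

$$-2\log\rho\ge\sum_k\psi(\log\sqrt{\lambda_k})=\sum_{\lambda_k>1}\log\frac{1+\lambda_k^{1/2}}{2\lambda_k^{1/4}}.$$

Exchanging the classes gives the other product in (15).

Put $t_k=\frac14\log\lambda_k$. The last sum has terms $\log\cosh t_k$, while $G=\frac12\sum_k\log\cosh2t_k$. Since $\cosh2t\le\cosh^4t$, we see that $-\log\rho$ is at least one quarter of the part of $G$ with $\lambda_k>1$. The same holds for the part with $\lambda_k<1$. This proves the bounds $G/8$ and $G/4$.

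For sharpness, let $f_2$ be the standard exponential density on the line, and let $f_1$ be proportional to $e^{-\varepsilon(x-1)^2}f_2$ with $\varepsilon\downarrow0$. Under $f_2$, the variable $(x-1)^2$ has mean 1 and variance 8. So $f_1$ has variance $1-8\varepsilon+O(\varepsilon^2)$, and $G=4\varepsilon^2+O(\varepsilon^3)$. On the other hand,

$$\Lambda(\varepsilon)=\log\int e^{-\varepsilon(x-1)^2}f_2=-\varepsilon+4\varepsilon^2+O(\varepsilon^3).$$

Hence $-\log\rho=\Lambda(\varepsilon)/2-\Lambda(\varepsilon/2)=\varepsilon^2+O(\varepsilon^3)$, and its ratio to $G$ tends to $1/4$. Products of these densities give the same ratio in every dimension. The example also shows that the power 2 in (15) cannot be decreased.

The upper bound in (16) follows from (3) and from $\beta\le\alpha_1\le e^{1-\Delta/2}$. For the lower bound, (1) and Lemma 2.2 give $P_i\in\mathcal L_i$ with $P_i\ge\frac12e^{-\sqrt2\Delta}N(m,\Sigma_i)$. By (3) and (4), the minimum of these two Gaussian densities has integral at least $\frac12e^{-2G}$. □

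PROOF OF THEOREM 5.2. We begin with the lower bound. Put $p=\max\{p^*,1\}$ and $\phi_k=\phi_k(p)$. By (17), $\sum_k\phi_k\le p$ and $\Delta^2\le p(1+p)\le2p^2$. We work in the coordinates $z$.

The idea is to enlarge the smaller variance in each coordinate by mixing the distributions of Lemma 2.2. Put $\eta_k=\min\{d_k,p\}$ if $d_k\ge1/p$, and $\eta_k=0$ otherwise. Let $R_i$ be the diagonal matrix whose $k$th entry is $\eta_k$ if class $i$ has the smaller variance in coordinate $k$, and 0 otherwise. When $d_k\ge1/p$,

$$\phi_k\ge\log\big(1+d_k/(2p)\big)\ge\tfrac13\min\{d_k/p,1\}.$$

Hence $\sum_k\eta_k\le3p^2$. Let $\zeta\sim N(0,R_i)$. From $\sqrt2\|\zeta\|\le2p+\|\zeta\|^2/(4p)$ and $\eta_k\le p$, we get

$$\mathrm Ee^{\sqrt2\|\zeta\|}\le e^{2p}\prod_k\Big(1-\frac{\eta_k}{2p}\Big)^{-1/2}\le\exp\Big(2p+\sum_k\frac{\eta_k}{2p}\Big)\le e^{7p/2}.$$

Let $S$ be any Borel set, with error regions $F_1=\Re^n\setminus S$ and $F_2=S$. Apply Lemma 2.2 with $v=v_i+\zeta$ and average over $\zeta$. For $\Gamma_i=N(m,\Sigma_i(I+R_i))$ this gives

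$$\Gamma_i(F_i)\le2\alpha_Se^{\sqrt2\Delta}e^{7p/2}\le2\alpha_Se^{11p/2}.\tag{21}$$

In coordinate $k$, the ratio of the larger to the smaller variance of $\Gamma_1$ and $\Gamma_2$ is $\nu_k=(1+d_k)/(1+\eta_k)$. The number $(\nu_k-1)^2/(4\nu_k)$ is at most $d_k^2/4$ if $d_k<1/p$. It is zero if $1/p\le d_k\le p$, and at most $d_k/(4p)$ if $d_k>p$. In all cases it is at most $d_k^2/(1+pd_k)$. By (4), the Bhattacharyya distance between $\Gamma_1$ and $\Gamma_2$ is at most $p/4$. So (3) gives

$$\Gamma_1(F_1)+\Gamma_2(F_2)\ge\tfrac12e^{-p/2}.$$

Comparing with (21), we obtain $\alpha_S\ge\frac18e^{-6p}$.

For the upper bound, take $c=1/(882C_0^2)$. The bound is trivial if $p^*<1$, so let $p=p^*\ge1$. The largest term in (17) is at least $p/3$. If it is the first, then $\Delta\ge p/2$, and the classifier (2) has error at most $e^{1-p/4}$.

By symmetry, it remains to treat the second term. From now on, sums run over the indices with $\lambda_k>1$, so that $p/3\le\sum\phi_k\le p$. Put $a_k=d_k/(1+pd_k)$. Then $\phi_k=\log(1+a_kd_k)$ and

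$$a_k\le1/p\le1,\qquad a_k^2\le\min\{a_kd_k,1\}\le\phi_k/\log2.\tag{22}$$

Consider Class 2. By (22) and the concavity of the logarithm,

$$\begin{aligned}\log\Big(1+\frac{a_k\lambda_k}2\Big)-\frac{a_k}2&=\log\Big(1+\frac{a_k}2\Big)-\frac{a_k}2+\log\Big(1+\frac{a_kd_k}{2+a_k}\Big)\\&\ge-\frac{a_k^2}8+\frac{\phi_k}3\ge\frac{\phi_k}7.\end{aligned}$$

For $P\in\mathcal L_2$, Lemma 4.1 now gives

$$P\{q<0\}\le\mathrm E_Pe^{-q/16}\le\exp\Big(\frac p{336}-\frac1{56}\sum\phi_k\Big)\le e^{-p/336}.$$

Consider Class 1, and let $r=\lfloor cp\rfloor$. If $r<2$, then $14e^{-cp}>1$ and there is nothing to prove. Otherwise put $\kappa=21C_0r^2/p$. Under $P\in\mathcal L_1$, the vector $X=(\sqrt{\kappa a_k}\,z_k)_{\lambda_k>1}$ is log-concave, with mean zero and covariance matrix $\mathrm{diag}(\kappa a_k)$. By (22) and the choice of $c$,

$$\kappa a_k\le21C_0r^2/p^2\le1,\qquad\kappa^2\sum a_k^2\le882C_0^2r^4/p\le r^3.$$

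The event $q\ge0$ is exactly $\|X\|^2\ge\kappa\sum a_k+C_0r^2$. By Lemma 4.2, its probability is at most $5e^{-r}\le14e^{-cp}$.

In every case $q$ is convex and quadratic, so the bound holds for both $\alpha_2$ and $\alpha_3$. □

## 6. Conclusion

We have determined, up to universal constants in the exponent, what mean vectors and covariance matrices guarantee for two log-concave classes. If the classifier knows the distributions, the exponent is $\Delta+G$, so a difference in covariance is as informative as it is for Gaussians, up to a constant factor. If the classifier knows only the moments, the exponent is the root $p^*$ of (17). An explicit convex quadratic classifier attains it, whereas linear classifiers attain only $\Delta$.

The numerical constants in Theorem 5.2 are not optimized. For covariance matrices which are not ordered, we have shown that the best constant in the comparison of $-\log\rho$ with $G$ lies between $1/8$ and $1/4$. Its exact value remains open.
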